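# Quadratic Layers Move Only Forward: The Cost of Reordering a Heterogeneous Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heterogeneous ReLU network can stack conventional and quadratic layers in any order. We ask how much width it costs to replace one order by another. We find that a quadratic layer can always be moved one step toward the input: on any bounded domain the function is preserved exactly, and the width grows from $n$ to $O(n^2)$. The opposite move costs at least exponential width in the worst case, although neither the depth nor the degree changes. More generally, we classify all pairs of layer orders. In dimension $d$, the cost of simulation is polynomial, $(n/d)^{\Theta(d)}$, or unbounded, and a comparison of two lists of degrees decides which. The lower bounds allow arbitrary weights and rule out any fixed advantage over guessing. As an application, each of the two interlaced autoencoders of Liao et al. solves an anomaly detection task on which the other has AUC near $1/2$, even with exponential width. A third, asymmetric design reproduces both exactly with the same code.

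**Impact Statement.** A designer who mixes neuron types must decide where to put each type. For worst-case expressive power, up to polynomial changes in width, we show that quadratic layers belong at the front. In an autoencoder, this rule applies to the encoder and the decoder separately, so it conflicts with the usual mirror symmetry.

## I. Introduction

A *conventional neuron* applies an activation to an affine function of its input. A *quadratic neuron* applies it to a quadratic function with linearly many parameters [2]. Liao et al. [1] combine the two types in *heterogeneous networks*. Their theory concerns one hidden layer, and their Remark 2 leaves deeper networks open.

Their experiments raise a question that cannot be asked with one layer. Write $\mathsf C$ for a conventional layer and $\mathsf Q$ for a quadratic one. The autoencoder HAE-I has the order $\mathsf{QCCQ}$, and its ablation HAE-Ic has the order $\mathsf{CQQC}$. The reported average AUCs are 0.752 and 0.725. *Does the order of the layers change what a network can represent efficiently, and which orders can replace which?*

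Two features make this question different from earlier separations.

- **Equal depth.** Reordering removes no layer, so a depth hierarchy does not settle it.
- **Equal degree.** Networks with the same number of quadratic layers are piecewise polynomial of the same degree, so comparing their degrees does not settle it either.

The right invariant turns out to be the degree reached at each distance from the output. Our contributions are as follows.

1. We show that $\mathsf{CQ}$ can be rewritten exactly as $\mathsf{QC}$ anywhere in a network, with quadratic growth in width. Rewriting $\mathsf{QC}$ as $\mathsf{CQ}$ has unbounded cost for the last two hidden layers and exponential cost elsewhere.
2. We determine whether the cost is polynomial, exponential or unbounded for every pair of orders, of equal or different depths. The exponential bounds match up to a constant factor in the exponent.
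3. We prove separations for autoencoders themselves, measured by the AUC of the reconstruction error.

## II. Related Works

**Quadratic and heterogeneous networks.** Fan, Xiong and Wang [3] separate quadratic from conventional networks with one hidden layer, using the construction of Eldan and Shamir [5]. Liao et al. [1] build on this result. Deep quadratic networks are compared with conventional ones through splines and algebraic dimension in [4]. Conventional networks of fixed depth need growing width to approximate a square with growing accuracy [6]. We know of no earlier theorem that compares two orders of the same layers.

**Depth separation.** The closest technique is that of Safran [7], who proves an exponential hierarchy between all adjacent depths of conventional ReLU networks. He places exponentially many small copies of a hard function so that each hyperplane meets few of them. A competitor's first layer then collapses on most copies, a principle that he credits to [8]. We use this strategy, and for purely conventional orders the exponential gap below is his. Our copies must also avoid curved hypersurfaces. Moreover, to separate networks of equal depth, we must disable more layers of the competitor than the target spends on making the copies. At unlimited width, two conventional hidden layers represent every conventional network exactly [9].

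**Piecewise polynomials.** Henriksen and Isbell [10] showed that the functions built from polynomials by maxima and minima form a ring; see [11] for the connection with networks. Our Lemma 1 is an elementary identity in this tradition. Its useful feature is that, on bounded sets, it adds no level of nesting.

## III. Power of Layer Order

**Quadratic neuron [2].** Throughout, $\sigma(a)=\max\{a,0\}$. The preactivation of a quadratic neuron with input $h$ is

$$
(h^\top w^r+b^r)(h^\top w^g+b^g)+(h\odot h)^\top w^b+c, \tag{1}
$$

where $\odot$ is the entrywise product. Special cases of (1) include a product of two affine functions, and an affine function plus a weighted sum of the squares $h_i^2$. In particular, a $\mathsf Q$ layer may contain conventional neurons.

**Preliminaries and assumptions.** We write $[R]=\{1,\dots,R\}$.

i) Let $u=u_1\cdots u_L$ be a nonempty word in $\mathsf C$ and $\mathsf Q$. A *$u$-network* has hidden layers of types $u_1,\dots,u_L$, read from the input. It has no shortcuts and has an affine scalar output. Its width is the size of its largest hidden layer. Weights are arbitrary real numbers.

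ii) Put $D_u(j)=2^{\#\{i\le j\,:\,u_i=\mathsf Q\}}$. The *profile* of $u$ lists these degrees starting from the output:

$$
\Delta_u(t)=\begin{cases}0,&t>L,\\ 3/2,&t=L\text{ and }u_1=\mathsf Q,\\ D_u(L+1-t),&\text{otherwise}.\end{cases}
$$

iii) The *cost* $W_{u\to v}(d,n)$ is the least $N$ with the following property. For every $u$-network $g$ of width at most $n$ on $\mathbb R^d$ and every compactly supported probability measure $\mu$, some $v$-network $f$ of width at most $N$ satisfies $\mathbb E_\mu(f-g)^2\le\frac12\mathbb E_\mu g^2$. The cost is $\infty$ if no such $N$ exists.

iv) The class $\mathcal P(L,N,K)$ consists of more general networks, with $L\ge0$ layers of at most $N$ ReLU neurons each. Every preactivation is a polynomial of degree at most $K$ in the input and the neurons of all earlier layers. The output is such a polynomial in the input and all neurons. This class is closed under affine substitutions of the input.

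v) A *score* of a $v$-network is a polynomial of degree at most 4 in its input and hidden neurons. At width $N$, every score lies in $\mathcal P(|v|,N,4)$.

vi) A neuron is *on* if its preactivation is positive, and *off* otherwise. Fix an on/off pattern of layers $1,\dots,j-1$ that occurs at some input. Replace $\sigma$ by the identity at on neurons and by zero at off neurons. Each preactivation of layer $j$ then becomes a polynomial in the input, called a *piece* of layer $j$. In a $u$-network, its degree is at most $D_u(j)$.

vii) A *data set* is a finitely supported probability measure with labels $g\in\{\pm1\}$ of mean zero. The *advantage* of $f$ is $|\mathbb E[g\operatorname{sgn}f]|$, where $\operatorname{sgn}0=-1$.

viii) We use two standard facts. A nonzero polynomial of degree at most $K$ vanishes on at most a fraction $K/R$ of any product of $R$-element sets (Schwartz–Zippel [12]). For $n\ge d\ge2$, any $n$ polynomials of degree at most $K$ on $\mathbb R^d$ realize at most $(50Kn/d)^d$ sign patterns [13, Theorem 6.2.1].

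**Theorem 1 (Main).** *For all words $u,v$ there are $c_1,c_2>0$ such that the following holds whenever $d\ge c_2$ and $n\ge c_2d$.*

1. *If $\Delta_u(t)\le\Delta_v(t)$ for all $t$, then $W_{u\to v}(d,n)\le n^{c_2}$.*
2. *If this inequality holds for $t=1,2$ but fails for some $t\ge3$, then*
$$
(n/d)^{c_1d}\le W_{u\to v}(d,n)\le (n/d)^{c_2d}.
$$
3. *If it fails for $t=1$ or $t=2$, then $W_{u\to v}(d,n)=\infty$.*

**Table I. Examples of Theorem 1.**

| $u$ | $v$ | $\Delta_u$ | $\Delta_v$ | $W_{u\to v}$ | $W_{v\to u}$ |
|---|---|---|---|---|---|
| CQ | QC | 2, 1 | 2, 3/2 | polynomial | $\infty$ |
| CQC | QCC | 2, 2, 1 | 2, 2, 3/2 | polynomial | exponential |
| CCC | QQ | 1, 1, 1 | 4, 3/2 | exponential | $\infty$ |
| QCCQ | CQQC | 4, 2, 2, 3/2 | 4, 4, 2, 1 | exponential | $\infty$ |
| QCCQC | CQQCC | 4, 4, 2, 2, 3/2 | 4, 4, 4, 2, 1 | exponential | exponential |

**The sketch of proof.** Theorem 2 gives item 1 by performing multiplications earlier. Theorem 3 gives the upper bound in item 2 by listing all on/off patterns. Theorem 4 gives both lower bounds.

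**Remark 1.** The entry $3/2$ records that (1) cannot express every quadratic function of the raw input, whereas a later quadratic layer can do so with help from the preceding layer. If $\mathsf Q$ instead denotes unrestricted quadratic preactivations, Theorem 1 holds with 2 in place of $3/2$. The proofs are the same, except that Case 3 below disappears.

**Theorem 2.** *Suppose $\Delta_u(t)\le\Delta_v(t)$ for all $t$, and put $D=D_u(|u|)$. For every $u$-network of width $n$ and every bounded $\Omega\subset\mathbb R^d$, there is a $v$-network whose last hidden layer has the same preactivations on $\Omega$. Its width is at most $2(2n'+1)^D$, where $n'=n$ if $|u|=|v|$ and $n'=\max\{n,2d\}$ otherwise.*

**Theorem 3.** *Suppose $|u|\ge3$ and $\Delta_u(t)\le\Delta_v(t)$ for $t=1,2$. There is $c_2=c_2(u,v)$ such that the following holds for $d\ge2$ and $n\ge2d$. On any bounded $\Omega\subset\mathbb R^d$, every $u$-network of width $n$ is a uniformly bounded pointwise limit of $v$-networks of width at most $(n/d)^{c_2d}$.*

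**Theorem 4.** *Suppose $\Delta_u(t)>\Delta_v(t)$, and let $\epsilon\in(0,1)$. There are $c_1,c_2>0$, depending only on $u,v,\epsilon$, such that the following holds for $d\ge c_2$ and $n\ge c_2d$. Let $N$ be a positive integer, with $N\le(n/d)^{c_1d}$ if $t\ge3$. Then there is a data set in $\mathbb R^d$ with two properties:*

1. *Its labels are computed exactly by a $u$-network of width at most $n$.*
2. *Every score of every $v$-network of width at most $N$ has advantage at most $\epsilon$.*

**The key idea of constructing the data.** We start from data that need $t$ layers, even when neurons may have high degree (Lemma 6). We place tiny copies of these data along a variety of degree $\Delta_u(t)$. The $u$-network reaches this degree in time to use all of its last $t$ layers on every copy. The $v$-network reaches it with at most $t-1$ layers left. Its earlier neurons have too low a degree to follow the variety, so they do not switch inside most copies.

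The first lemma serves Theorem 2, and the others serve Theorem 4.

**Lemma 1.** *Let $a_1,\dots,a_n$ be functions with $|a_i|\le B$, and put $\mathcal A=\{1\}\cup\{a_i,\ a_i+B:i\in[n]\}$. Every polynomial of degree at most $\rho$ in $\sigma(a_1),\dots,\sigma(a_n)$ is a linear combination of the functions*

$$
\sigma(\pm b_1\cdots b_\rho),\qquad b_1,\dots,b_\rho\in\mathcal A. \tag{2}
$$

*Proof.* Both $1$ and $\sigma(a_i)=\frac12(|a_i|+|a_i+B|-B)$ lie in the span of the functions $|b|$ with $b\in\mathcal A$. Expand a product of $\rho$ such factors and use

$$
|b_1|\cdots|b_\rho|=\sigma(b_1\cdots b_\rho)+\sigma(-b_1\cdots b_\rho).\qquad\square
$$

**Lemma 2** (Aspnes, Beigel, Furst and Rudich [14]). *For all $K,\epsilon$ there is $m$ such that every polynomial of degree at most $K$ has advantage at most $\epsilon$ on the uniform cube $\{\pm1\}^m$ with label $\chi(s)=\prod_i s_i$.*

*Proof.* We recall their argument. Subtracting a small constant from the polynomial $p$ removes its zeros on the cube without changing $\operatorname{sgn}p$. Let $j$ be the largest integer with $K+2j<m$.

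Suppose $\operatorname{sgn}p\ne\chi$ at fewer than $\sum_{i\le j}\binom mi$ points. Then some nonzero multilinear $q$ of degree at most $j$ vanishes at all these points, so $\mathbb E[\chi pq^2]>0$. This contradicts $\deg(pq^2)<m$. The error probability is therefore at least $2^{-m}\sum_{i\le j}\binom mi$, which tends to $1/2$ as $m\to\infty$. The same holds for $-p$. $\square$

Parity depends only on $\sum_i s_i$, so one conventional layer of $m$ neurons computes it by interpolation.

**Lemma 3.** *For all $K,\epsilon$ there is $m$ such that, for every $N$, some data set in $\mathbb R^m$ has these properties: its labels are computed by a $\mathsf{CC}$-network of width $2m$, and every member of $\mathcal P(1,N,K)$ has advantage at most $\epsilon$.*

*Proof.* We use the observation, familiar from tropical geometry, that one monomial dominates at widely separated scales. Take $m$ from Lemma 2 for degree $2K^2$ and advantage $\epsilon/2$. Put $M=\binom{m+K}{K}$, and choose an integer $R\ge2NM^2/\epsilon$.

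Let $z_i=s_iM^{k_i}$, where $s\in\{\pm1\}^m$ and $k\in[R]^m$ are independent and uniform. The label is $\chi(s)$. A first layer recovers $s_i=2(\sigma(z_i)-\sigma(z_i-1))-1$, and a second computes parity.

Let $p=\sum_\alpha c_\alpha z^\alpha$ be a preactivation of the competitor. The absolute ratio of two distinct nonzero terms is $|c_\alpha/c_\beta|M^{\langle\alpha-\beta,k\rangle}$. It lies in $(1/M,M)$ for at most two values of the integer $\langle\alpha-\beta,k\rangle$, hence with probability at most $2/R$.

Outside an event in $k$ of probability at most $NM^2/R\le\epsilon/2$, every nonzero preactivation therefore has a term that outweighs all its other terms together. For such $k$, we have $\sigma(p)=p\,(1\pm s^\alpha)/2$, where $\alpha$ and the sign do not depend on $s$. Thus every neuron has degree at most $2K$ in $s$, and the output has degree at most $2K^2$. Apply Lemma 2 and average over $k$. $\square$

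Given a data set in $\mathbb R^m$, a finite set $X\subset\mathbb R^k$, a map $\Phi:X\to\mathbb R^m$ and $\delta>0$, define the *lifted data set* by

$$
(x,y)=(x,\ \Phi(x)+\delta z),\qquad\text{with label } g(z)=g\big((y-\Phi(x))/\delta\big). \tag{3}
$$

Here $x$ is uniform on $X$, and $z$ is drawn independently from the original data.

**Lemma 4.** *Let $\mathcal V$ be a closed set of polynomials in $(x,y)$ of bounded degree, invariant under scalar multiplication. Suppose that each nonzero member of $\mathcal V$ vanishes at $(x,\Phi(x))$ for at most a fraction $\eta$ of $X$. Then there is $\delta>0$ for which the following holds.*

*Let $f\in\mathcal P(L,N,K)$, and suppose its first $j$ layers have at most $M$ pieces in total, all in $\mathcal V$. If every member of $\mathcal P(L-j,N,K^{j+1})$ has advantage at most $\epsilon$ on the original data, then $f$ has advantage at most $\epsilon+M\eta$ on the lifted data.*

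*Proof.* Consider the balls of radius $\tau$ centred at the points $(x,\Phi(x))$. We claim that, for some $\tau>0$, each nonzero member of $\mathcal V$ has zeros in at most $\eta|X|$ of these balls.

Otherwise, take violating polynomials of unit coefficient norm along a sequence $\tau\to0$. Pass to a subsequence that converges and involves the same set of centres. The limit is a nonzero member of $\mathcal V$ that vanishes at more than $\eta|X|$ centres, a contradiction.

Choose $\delta$ so that $\delta\|z\|<\tau$ on the original data. For all but a fraction $M\eta$ of $X$, every piece of the first $j$ layers has constant sign on the corresponding ball. By induction over layers, their on/off pattern is constant there. Their neurons then agree on the ball with polynomials of degree at most $K^j$. Hence $z\mapsto f(x,\Phi(x)+\delta z)$ agrees on the original data with a member of $\mathcal P(L-j,N,K^{j+1})$. Average over $x$. $\square$

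**Lemma 5.** *Let $K,m,q,r$ be positive integers, and put $k=m+Kr$. There are a finite set $X\subset\mathbb R^k$ and a map $\Phi:\mathbb R^k\to\mathbb R^m$, computed by one conventional hidden layer of $kq$ neurons, such that every nonzero polynomial of degree at most $K$ vanishes at $(x,\Phi(x))$ for at most a fraction $2(K/q)^r$ of $X$.*

*Proof.* Let $A$ be an $m\times k$ Vandermonde matrix with distinct nodes, so that any $m$ columns span $\mathbb R^m$. Put

$$
\phi(\xi)=\sum_{i=0}^{q-1}\sigma(\xi-i),\qquad \Phi(x)=A\,(\phi(x_1),\dots,\phi(x_k))^\top .
$$

For $s\in[q]^k$, we have $\Phi(x)=A(s\odot x)+b_s$ on the cell $\prod_i(s_i-1,s_i]$, with $b_s$ constant. Given $P\neq0$ of degree at most $K$, put $P_s(x)=P(x,A(s\odot x)+b_s)$. We claim that, for uniform $s$,

$$
\Pr[P_s\equiv0]\le(K/q)^r. \tag{4}
$$

Let $H$ be the homogeneous part of $P$ of top degree. If $P_s\equiv0$, then $H(x,A(s\odot x))\equiv0$. This is impossible if $H$ does not involve $y$, so assume that its degree $\kappa$ in $y$ is positive. Write its part of degree $\kappa$ in $y$ as $\sum_\beta x^\beta H_\beta(y)$. Fix $\beta$ with $H_\beta\ne0$, and let $J_0$ be the support of $\beta$.

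The homogeneous polynomial $G(w)=H_\beta(Aw)$ remains nonzero when any $Kr$ or fewer variables are set to zero, because the remaining columns of $A$ span $\mathbb R^m$. We can therefore greedily choose monomials $w^{\alpha_1},\dots,w^{\alpha_r}$ of $G$ whose supports $J_1,\dots,J_r$ are disjoint from each other and from $J_0$. Indeed, each of these sets has at most $K$ elements.

Expand $H(x,Aw)=\sum h_{\gamma,\alpha}x^\gamma w^\alpha$. The coefficient of $x^{\beta+\alpha_i}$ in $H(x,A(s\odot x))$ is

$$
E_i(s)=\sum_{\gamma+\alpha=\beta+\alpha_i}h_{\gamma,\alpha}\,s^\alpha .
$$

It has degree at most $\kappa$ and involves only coordinates in $J_0\cup J_i$. Fix the coordinates of $s$ in $J_0$. Since $|\alpha_i|=\kappa$, the coefficient of $s^{\alpha_i}$ in $E_i$ remains $h_{\beta,\alpha_i}\ne0$. The events $E_i(s)=0$ are now independent, and each has probability at most $K/q$. This proves (4).

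Finally, take $X=\{1/R,2/R,\dots,q\}^k$, where $R$ is an integer with $K/R\le(K/q)^r$. Every cell contains $R^k$ points of $X$. If $P_s\not\equiv0$, it vanishes on at most a fraction $K/R$ of them. $\square$

**Lemma 6.** *For all $t,K,\epsilon$ there is $\Lambda\ge1$ with the following property. Let $q,r,N$ be positive integers, with $N\le(q/\Lambda)^r$ if $t\ge3$. Then there is a data set of dimension at most $\Lambda r$ whose labels are computed by a $\mathsf C^t$-network of width at most $\Lambda qr$, and on which every member of $\mathcal P(t-1,N,K)$ has advantage at most $\epsilon$.*

*Proof.* Lemmas 2 and 3 give the cases $t=1,2$. For $t\ge3$, let $\Lambda'$ be the constant for $(t-1,K^2,\epsilon/2)$, and put $\Lambda=\max\{3\Lambda'+K,\ 4K/\epsilon\}$. Take the corresponding data set, of dimension $m\le\Lambda'r$, and lift it by the map of Lemma 5.

A competitor's first layer has at most $N$ pieces, each of degree at most $K$. Lemma 4 with $j=1$ bounds its advantage by

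$$
\epsilon/2+2N(K/q)^r\le\epsilon/2+2K/\Lambda\le\epsilon .
$$

To compute the labels, prepend a layer containing the neurons of $\Phi$ and the neurons $\sigma(\pm y_i)$. By (3), $z$ is an affine function of this layer. The layer has $(m+Kr)q+2m\le\Lambda qr$ neurons, and the new dimension is $2m+Kr\le\Lambda r$. $\square$

***Proof of Theorem 2.*** The hypothesis gives $|u|\le|v|$. Prepend $|v|-|u|$ conventional layers that carry $\sigma(\pm x_i)$. The original first layer can still be computed, because

$$
x_i=\sigma(x_i)-\sigma(-x_i),\qquad x_i^2=\sigma(x_i)^2+\sigma(-x_i)^2 .
$$

We may thus assume that the lengths are equal, the width is at most $n'$, and $D_u(j)\le D_v(j)$ for all $j$. Treat every quadratic layer of $v$ after the first $\log_2D$ as conventional. Then $\rho_j=D_v(j)/D_u(j)$ is a power of two between 1 and $D$, and $\rho_0=1$.

Let $h_j$ be layer $j$ of the given network. We build layers $H_j$, starting from $H_0=h_0=x$, with two properties on $\Omega$:

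- $H_j$ contains $h_j$.
- Every polynomial of degree at most $\rho_j$ in $h_j$ is an affine function of $H_j$.

The preactivations $a_i$ of $h_j$ are bounded on $\Omega$. Let $H_j$ consist of the at most $2(2n'+1)^{\rho_j}$ neurons (2) with $\rho=\rho_j$. These include each $\sigma(a_i)$, and Lemma 1 gives the second property.

It remains to check that a layer of type $v_j$ can compute these neurons. Put $e=1$ if $u_j=\mathsf C$ and $e=2$ otherwise. Each factor in (2) has degree at most $e$ in $h_{j-1}$.

- If $v_j=\mathsf C$, the product has degree at most $e\rho_j=\rho_{j-1}$. It is therefore affine in $H_{j-1}$.
- If $v_j=\mathsf Q$ and $\rho_j\ge2$, split the product into two halves. Each has degree at most $e\rho_j/2=\rho_{j-1}$. The preactivation is therefore a product of two affine functions of $H_{j-1}$.
- If $v_j=\mathsf Q$ and $\rho_j=1$, the preactivation already has the form (1) in $h_{j-1}$.

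In the last layer, keep only the preactivations $a_i$. $\square$

***Proof of Theorem 3.*** Put $L=|u|$ and $L'=|v|$. The hypothesis gives $L'\ge2$. Applying viii) layer by layer shows that the first $L-1$ layers of the given network $g$ realize at most $S=(50\cdot2^Ln/d)^{dL}$ patterns.

The inputs with a given pattern $s$ are described by at most $Ln$ conditions $p>0$ or $p\le0$, where each $p$ is a piece of degree at most $\Delta_u(2)$. On these inputs,

$$
g=\beta+\sum_i\alpha_i\sigma(p_{s,i}),\qquad \deg p_{s,i}\le\Delta_u(1).
$$

Put $\theta_\lambda(p)=\sigma(\lambda p)-\sigma(\lambda p-1)$. Let $V_s$ be the sum of $1-\theta_\lambda(p)$ over the conditions $p>0$ and of $\theta_\lambda(p)$ over the conditions $p\le0$. Choose $B$ to bound all $|p_{s,i}|$ on $\Omega$, and define

$$
f_\lambda=\beta+\sum_{s,i}\alpha_i\,\sigma(p_{s,i}-BV_s). \tag{5}
$$

For fixed $x\in\Omega$ and large $\lambda$, the number $V_s(x)$ counts the violated conditions of $s$. Hence $f_\lambda(x)=g(x)$. Since $V_s\ge0$, the functions $f_\lambda$ are uniformly bounded on $\Omega$.

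We now realize (5) as a $v$-network. Put $K=D_v(L')$. By polarization, the $k$th powers of any nonempty open set of affine functions span all polynomials of degree at most $k$. We can therefore choose at most $K(d+1)^K$ affine functions $\ell_a$, positive on $\Omega$, whose $k$th powers span this space for every $k\le K$.

Let each layer $j<L'$ carry the values $\ell_a^{D_v(j)}$. A preactivation in a layer $j\ge2$ can then be any polynomial of degree at most $D_v(j)$ in $x$, plus any affine function of layer $j-1$. In a $\mathsf Q$ layer, this uses the squares in (1).

Thus layer $L'-1$ can compute both neurons of each $\theta_\lambda(p)$. This includes the case $L'=2$, because then $\Delta_u(2)\le3/2$ and each $p$ is affine. Layer $L'$ computes the neurons in (5). The width is at most $2LnS+K(d+1)^K$, which is at most $(n/d)^{c_2d}$ for a suitable $c_2$. $\square$

***Proof of Theorem 4.*** Put $i=|u|+1-t\ge1$ and $j=|v|+1-t$. Apply Lemma 6 with parameters $(t,4^{|v|+1},\epsilon/2)$, and choose

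$$
r=\lfloor d/(7\Lambda)\rfloor,\qquad q=\lfloor n/d\rfloor .
$$

If $d\ge7\Lambda$ and $n\ge4\Lambda^2d$, then $(q/\Lambda)^r\ge(n/d)^{d/(28\Lambda)}$. We may therefore take $c_1=1/(28\Lambda)$. The lemma gives data in dimension $m\le d/7$, labelled by a $\mathsf C^t$-network $g$ of width at most $n$.

The constructions below use at most $7m$ coordinates, and we set any remaining coordinates to zero. Restricting a $v$-network to a coordinate subspace gives a $v$-network. At width $N$, such a network has at most $M=|v|N2^{|v|N}$ pieces.

*Case 1: $j\le0$.* Every score lies in $\mathcal P(t-1,N,4)$, so the data of Lemma 6 already suffice. The $u$-network carries $\sigma(\pm z_a)$ through its first $i-1$ layers and then computes $g$.

*Case 2: $j\ge1$ and $D_v(j)<D_u(i)$.* Put $D=D_u(i)$. Lift the data with

$$
X=[R]^m,\qquad\Phi(x)=(x_1^D,\dots,x_m^D).
$$

Let $\mathcal V$ consist of all polynomials of degree less than $D$. It contains every piece of the first $j$ layers of a $v$-network. Substituting $y=\Phi(x)$ sends $x^\alpha y^\beta$ to $x^{\alpha+D\beta}$. This map is injective on the monomials of $\mathcal V$, because every $\alpha_a<D$. Hence a nonzero $P\in\mathcal V$ gives a nonzero polynomial $P(x,\Phi(x))$ of degree less than $D^2$.

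Lemma 4 therefore applies with $\eta=D^2/R$, and $|v|-j=t-1$ layers remain. For $R\ge2MD^2/\epsilon$, every score has advantage at most $\epsilon$.

To compute the labels, let each layer $l<i$ of the $u$-network carry $x_a^{D_u(l)}$ and $\sigma(\pm y_a)$. By (3), the first preactivations of $g$ are affine functions of $y$ and the powers $x_a^D$. If $u_i=\mathsf C$, they are affine in layer $i-1$. If $u_i=\mathsf Q$, each is an affine function plus a weighted sum of squares of layer $i-1$, where layer 0 is the input. So the $t$ layers $i,\dots,|u|$ compute $g$.

*Case 3: $j\ge1$ and $D_v(j)\ge D_u(i)$.* The inequality between the profiles now forces $j=1$, $v_1=\mathsf Q$, $i\ge2$ and $D_u(i)=2$. Lift the data with

$$
x=(x',x'')\in[R]^{3m}\times[R]^{3m},\qquad \Phi_a(x)=\sum_{b=1}^3(x'_{ab}+x''_{ab})^2 .
$$

Let $\mathcal V$ consist of the polynomials of degree at most 2 whose mixed Hessian block $\partial^2P/\partial x'\partial x''$ has rank at most 2. This set is closed and invariant under scaling, and it contains every polynomial of the form (1).

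Suppose $P\in\mathcal V$ and $P(x,\Phi(x))\equiv0$. Write

$$
P=P_2(y)+\sum_a\ell_a(x)y_a+\sum_a\lambda_ay_a+P_0(x),
$$

where $P_2$ is a quadratic form and the $\ell_a$ are linear forms. We compare degrees after the substitution.

- Degree 4 gives $P_2(\Phi)\equiv0$. The image of $\Phi$ on $\mathbb R^{6m}$ has nonempty interior, so $P_2=0$.
- Degree 3 gives $\sum_a\ell_a\Phi_a\equiv0$. Given a variable $\xi$, choose a variable $\zeta$ of $\Phi_a$ from a pair that does not contain $\xi$. The coefficient of $\xi\zeta^2$ in the sum is the coefficient of $\xi$ in $\ell_a$. Hence every $\ell_a=0$.
- What remains is $P_0=-\sum_a\lambda_a\Phi_a$. Its mixed Hessian block is diagonal, with each entry $-2\lambda_a$ repeated three times. The rank bound forces every $\lambda_a=0$.

Thus $P=0$. Lemma 4 applies with $\eta=4/R$, and we take $R\ge8M/\epsilon$. The labels are computed as in Case 2, with each layer $l<i$ carrying $(x'_{ab}+x''_{ab})^{D_u(l)}$ and $\sigma(\pm y_a)$. At least one such layer exists because $i\ge2$.

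In every case, the carrying layers have at most $5m\le n$ neurons. $\square$

***Proof of Theorem 1.*** Theorem 2 gives item 1. Theorem 3 and dominated convergence give the upper bound in item 2.

For the lower bounds, take the data of Theorem 4 with $\epsilon=1/8$. Let $f$ be a $v$-network of width at most $N$, and let $\bar f$ be $f$ clipped to $[-1,1]$. Then $\bar f=\frac12\int_{-1}^1\operatorname{sgn}(f-\theta)\,d\theta$, and every $f-\theta$ is a score. Hence

$$
\mathbb E(f-g)^2\ge\mathbb E(\bar f-g)^2\ge1-2\,\mathbb E[g\bar f]\ge\tfrac34>\tfrac12\,\mathbb Eg^2 .
$$

Thus $W_{u\to v}(d,n)>N$. If the profile inequality fails at $t\le2$, then $N$ is arbitrary. Otherwise take $N=\lfloor(n/d)^{c_1d}\rfloor$. $\square$

**Remark 2.** These results have three limits.

- Infinite cost means that no width bound in terms of $d$ and $n$ works for all targets and distributions. The hard instance depends on $N$.
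- As in [7], the hard data have widely separated scales, and we impose no bound on the target's weights. The classification is not claimed for bounded weights. For regular targets and distributions, separations between higher fixed depths meet threshold-circuit barriers [15].
- Theorem 2 needs a bounded domain. The function $\sigma(x)^2$ is a $\mathsf{CQ}$-network on $\mathbb R$. For every $\mathsf{QC}$-network $f$, however, $f(x)/x^2$ has the same limit at $+\infty$ and $-\infty$.

## IV. Layer Order in Heterogeneous Autoencoders

We consider autoencoders with two encoder layers and two decoder layers. The second layer is the code. We take the reconstruction layer to have no activation, and the width is the largest size of the other three layers. The anomaly score is $\|x-\hat x\|^2$. We compare two designs from [1] with a third.

- **HAE-I** has encoder $\mathsf{QC}$ and decoder $\mathsf{CQ}$.
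- **HAE-Ic** has encoder $\mathsf{CQ}$ and decoder $\mathsf{QC}$.
- **HAE-F**, the forward design, has encoder $\mathsf{QC}$ and decoder $\mathsf{QC}$.

**Theorem 5.** *On any bounded set, every HAE-I or HAE-Ic of width $n$ is reproduced exactly, with the same code, by an HAE-F of width at most $2(2n+1)^2$. Moreover, for every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $d$ divisible by 4.*

1. *On some data set in $\mathbb R^d$, an HAE-I with layer sizes $d,\frac d2,\frac d4,\frac d2,d$ has reconstruction error 0 on all normal points and 1 on all anomalies. On the same data, every HAE-Ic of width at most $2^{cd}$ has AUC at most $\frac12+\epsilon$.*
2. *The same holds with the two designs exchanged and with any prescribed width $N$ in place of $2^{cd}$.*

*Proof.* For the first assertion, apply Theorem 2 to the decoder of HAE-I or to the encoder of HAE-Ic.

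The hidden layers of HAE-I form the word $\mathsf{QCC}$, with profile $(2,2,3/2)$. Those of HAE-Ic form $\mathsf{CQQ}$, with profile $(4,2,1)$. The first profile exceeds the second at $t=3$, and the second exceeds the first at $t=1$.

In either direction, apply Theorem 4 with an integer $c_2\ge2$, dimension $d'=\lfloor d/(4c_2+8)\rfloor$ and width $n=c_2d'$. Pad the data with zeros to dimension $d$, and call a point anomalous when $g=1$.

Alongside the label network, carry $\sigma(\pm x_a)$ for $a\le d'$. This takes at most $n+2d'\le d/4$ neurons per layer. Output $x_1,\dots,x_{d'}$, then $(1+g)/2$, then zeros. The reconstruction errors are as stated.

The reconstruction error of a competitor is a score in the sense of v). Let $S_+$ and $S_-$ be its values on an anomaly and on an independent normal point. Since the labels are balanced, Theorem 4 gives

$$
|\Pr[S_+>\theta]-\Pr[S_->\theta]|\le\epsilon\quad\text{for every }\theta .
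$$

By taking limits, the same holds with $\ge$ in place of $>$. Replacing $S_+$ by an independent copy of $S_-$ therefore changes

$$
\mathrm{AUC}=\tfrac12\Pr[S_+>S_-]+\tfrac12\Pr[S_+\ge S_-]
$$

by at most $\epsilon$. After this replacement, the expression equals $1/2$. $\square$

**Training strategies.** The AUC upper bounds hold for all weights, so no training method can avoid them, even with labelled anomalies. The positive statements assert only that suitable weights exist. We report no experiments and do not claim that Theorem 5 explains the measured gap in [1].

## V. Conclusions

We have determined when one order of conventional and quadratic layers can replace another. Polynomial width suffices exactly when the new order's profile is at least as large at every distance from the output. A deficit in the last two hidden layers makes the cost unbounded, and a deficit only in earlier layers makes it exponential. For autoencoders, the two symmetric interlaced designs are incomparable, and the forward design contains both. It remains open whether the polynomial exponent in Theorem 2 is optimal, and how the classification changes under bounded weights.
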